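\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PU}{\textsf{PromiseUEOPL}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\st}{st}

\title{EVLCPs with P-matrix pieces are complete for PromiseUEOPL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
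{\bf Abstract:} The complexity of the extended vertical linear complementarity problem (EVLCP) is determined under the promise that the Jacobian of every affine piece of its natural residual is a P-matrix. This promise guarantees a unique solution and a two-sided global error bound. We prove that the problem is complete for \PU, the promise version of the class Unique End of Potential Line, already in the form $\min\{A_0x,A_1x,A_2x\}=b$. Hence it has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. The hardness persists on instances for which the inverse-free dynamical model of Wei, Lin, Chen, Yu and Han is globally fixed-time stable with settling time at most one. As a by-product, the complementarity problem for a concave piecewise affine function with P-matrix Jacobians is complete as well. The promise concerns only the representative matrices that occur as pieces, and the complexity of the P-matrix linear complementarity problem is not settled.
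\end{quote}

\section{Introduction}

Given $A_0,\ldots,A_s\in\R^{n\times n}$ and $q_0,\ldots,q_s\in\R^n$, the extended vertical linear complementarity problem (EVLCP) asks for a solution of
\begin{equation}\label{eq:evlcp}
R(x):=\min\{A_0x+q_0,\ A_1x+q_1,\ \ldots,\ A_sx+q_s\}=0,
\end{equation}
where the minimum is taken row by row. The map $R$ is the natural residual. The choice $A_0=I$, $q_0=0$ gives the vertical problem of Cottle and Dantzig \cite{coda}, and the further choice $s=1$ gives the linear complementarity problem (LCP) \cite{cops}.

The solvability theory of \eqref{eq:evlcp} is expressed through \emph{representative matrices}, whose $i$-th row is the $i$-th row of one of $A_0,\ldots,A_s$. There is exactly one solution for all $q_0,\ldots,q_s$ if and only if the determinants of all representatives have the same nonzero sign. This is the row $\mathcal W$-property \cite{gosz,szgo}. It holds when all representatives are P-matrices, that is, have positive principal minors. For given data, however, only some representatives occur. We call a representative \emph{active} if it is the Jacobian of $R$ on a nonempty open set, and we say that \eqref{eq:evlcp} has \emph{P-matrix pieces} if every active representative is a P-matrix. By a theorem of Fujisawa and Kuh \cite{fuku}, $R$ is then a homeomorphism. Thus $R(x)=b$ is uniquely solvable for every $b$, and $\|R(x)\|$ bounds the error from above and below up to constant factors.

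Numerical methods for EVLCP include smoothing Newton methods \cite{qili} and modulus-based splitting methods \cite{mezz}. Recently, Wei, Lin, Chen, Yu and Han \cite{wlcyh} rewrote \eqref{eq:evlcp} as an equation with nested absolute values, which they call NGAVE. Under a singular value condition they proved unique solvability and a two-sided error bound. From these they obtained an inverse-free dynamical model that is fixed-time stable in the sense of \cite{poly}. This raises the question of how much such guarantees are worth computationally. Is an EVLCP tractable once it is uniquely solvable for every right-hand side, has a global error bound, and is solved by this model in bounded time?

The relevant complexity class is Unique End of Potential Line, introduced by Fearnley, Gordon, Mehta and Savani \cite{fgms}. Its promise version \PU{} contains the P-matrix LCP, sink finding in unique sink orientations, and simple stochastic games. They showed that a discrete problem given by Boolean circuits, One-Permutation Discrete Contraction, is complete, and they asked about the completeness of the P-matrix LCP. To our knowledge this is still open. The Cottle--Dantzig problem in which all representatives are P-matrices reduces to the P-matrix LCP \cite{bfgssw}. Recent interior-point bounds for LCPs depend on condition measures such as the handicap \cite{nave,mvv}. In the direction of hardness, Ghosh, Goldberg and Hollender \cite{ggh} characterized the complexity of bimatrix games promised to have a unique equilibrium. That promise concerns the solution set of one instance and imposes no sign condition on minors.

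In this paper we prove the following results for rational data.
\begin{enumerate}
\item[(i)] EVLCP with P-matrix pieces is complete for \PU, even for $s=2$ and $q_0=q_1=q_2$ (Theorem~\ref{thm:main}). Every NGAVE that is uniquely solvable for all right-hand sides reduces to this case, whatever its nesting depth.
\item[(ii)] For $s=2$, suppose that the active representatives and $2A_0+A_1+A_2$ have positive leading principal minors. Then, after a diagonal scaling computable in polynomial time, the model of \cite{wlcyh} has settling time at most one (Theorem~\ref{thm:dyn}).
\item[(iii)] Consequently the problem in (i) stays complete under the additional promise that this model has settling time at most one (Theorem~\ref{thm:both}).
\end{enumerate}
So the answer to the question above is negative, unless all of \PU{} can be solved in polynomial time.

The starting point of our reduction is a continuous version of the checkpoint construction in \cite{fgms}. We also use Yarotsky's approximation of the square \cite{yaro}, whose derivative was studied in \cite{gkp}, graded diagonal scalings in the manner of Fisher and Fuller \cite{fifu}, and Katzenelson's path following \cite{katz}. The main new step is the removal of nesting. An inner absolute value can always be replaced by a new variable and a new equation. But the right-hand side of that equation then acts as an arbitrary error inside the computation, and bijectivity is lost in general. We add terms that read these errors and restore the signs of the minors, and each such term needs only minima of three linear forms.

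Section~\ref{sec:pre} collects definitions and known results. Section~\ref{sec:hard} proves the completeness theorem, and Section~\ref{sec:dyn} treats the dynamical model. Section~\ref{sec:con} states the limits of the results.

\textbf{Notations.} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum norm, and $\mathbf 1$ is the vector of ones. We write $[r]=\{1,\ldots,r\}$ and $t_+=\max\{t,0\}$. The submatrix of $J$ with rows $\cA$ and columns $\cB$ is $J_{\cA\cB}$, and the empty minor equals $1$. For a map $f$, $\Lip(f)$ is its Lipschitz constant and $\|f\|_*=\sup\|f\|+\Lip(f)$. The size of a rational object is its binary length.

\section{Preliminaries}\label{sec:pre}

\begin{definition}
A map $\Phi:\R^n\to\R^n$ is \emph{piecewise affine} if it is continuous and $\R^n$ is a finite union of polyhedra on each of which $\Phi$ is affine. The set $\cJ(\Phi)$ of its \emph{Jacobians} consists of its linear parts on the full-dimensional polyhedra.
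\end{definition}

\begin{lemma}[Fujisawa and Kuh \cite{fuku}]\label{lem:fk}
If all Jacobians of a piecewise affine map $\Phi:\R^n\to\R^n$ have positive leading principal minors, then $\Phi$ is a homeomorphism of $\R^n$.
\end{lemma}

The inverse of a piecewise affine bijection is piecewise affine. Integration along segments therefore gives
\begin{equation}\label{eq:lip}
\Lip(\Phi)\le\max_{J\in\cJ(\Phi)}\|J\|,\qquad \Lip(\Phi^{-1})\le\max_{J\in\cJ(\Phi)}\|J^{-1}\|,
\end{equation}
which is the two-sided error bound mentioned above. We shall also use the expansion
\begin{equation}\label{eq:expand}
\det\bigl(J+\diag(\tau)\bigr)=\sum_{\cS\subseteq[n]}\det J_{\cS\cS}\prod_{i\notin\cS}\tau_i .
\end{equation}
It shows that a P-matrix plus a nonnegative diagonal matrix is a P-matrix.

\begin{exam}
Let $A_0=\left[\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right]$, $A_1=\left[\begin{smallmatrix}2&1\\3&2\end{smallmatrix}\right]$ and $q_0=q_1$. Both rows of $R$ switch on the line $x_1+x_2=0$, so the active representatives are the P-matrices $A_0$ and $A_1$. The inactive representative $\left[\begin{smallmatrix}2&1\\2&1\end{smallmatrix}\right]$ is singular. Thus P-matrix pieces do not imply the row $\mathcal W$-property.
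\end{exam}

All reductions below run in polynomial time, send instances satisfying the promise to instances satisfying the promise, and translate solutions back. The class \PU{} \cite{fgms} consists of the promise problems that reduce to the following one. Successor, predecessor and potential circuits describe a graph on $\{0,1\}^d$. Apart from isolated vertices, the graph is promised to be a single path, which starts at $0^d$ with potential zero and along which the integer potential strictly increases. The task is to find its end. We work with an equivalent problem.

\begin{definition}
An instance of \emph{Sink of Verifiable Line} (SVL) consists of $z_0\in\{0,1\}^d$, a positive integer $N$ in binary, and Boolean circuits $S$ and $V$. With $z_k=S(z_{k-1},k)$, it is promised that
\[
V(z,k)=1\iff z=z_k\qquad(z\in\{0,1\}^d,\ 1\le k\le N).
\]
The task is to find $z_N$.
\end{definition}

Passing the index to $S$ is only a convenience, since it can be stored in the string. By repeating the last string we may assume that $N=2^m-1$.

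\begin{lemma}[\cite{bpr,huyo,fgms}]\label{lem:svl}
SVL is complete for \PU. It has no polynomial-time algorithm if there are subexponentially secure indistinguishability obfuscators and subexponentially secure injective one-way functions.
\end{lemma}

For hardness, take $z_k$ to be the last vertex of the path with potential at most $k$. Membership is the pebbling reduction of \cite{bpr,huyo}, in the form given in \cite{fgms}. The cryptographic statement is from \cite{bpr}.

\begin{definition}
Let $f:\R\to\R$. An \emph{$f$-circuit} with input $x$ computes
\[
y_k=f\bigl(\ell_k(y_1,\ldots,y_{k-1},x)\bigr)\qquad(k=1,\ldots,r)
\]
and outputs $L(y,x)$, where the $\ell_k$ and $L$ are rational affine maps. We use \emph{abs-circuits}, for which $f=|\cdot|$, and \emph{$h$-circuits}, for which $f$ is the Huber function
\[
h(t)=t^2\quad(|t|\le1),\qquad h(t)=2|t|-1\quad(|t|\ge1).
\]
\end{definition}

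The residuals of EVLCP and of NGAVE are abs-circuits of size polynomial in their data. An $h$-circuit computes a $C^1$ map. Note that $|h'|\le2$ and $\Lip(h')=2$.

In each construction, a positive number is called \emph{moderate} if it lies between $2^{-p}$ and $2^p$, where $p$ is a fixed polynomial in the size of the input to that construction. The moderate constants that we choose are powers of two, so they can be written down in polynomial time. We use three elementary facts. All intermediate functions of an abs-circuit or $h$-circuit have a moderate Lipschitz bound, which does not depend on the constant terms. A moderate bound on the entries of a matrix gives one on its minors. Finally, the Jacobians of an abs-circuit have a common denominator of polynomial size, so their nonzero minors are moderate in absolute value.

\section{The complexity of EVLCP with P-matrix pieces}\label{sec:hard}

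In this section we first encode SVL in a smooth equation. We then turn that equation into an EVLCP while keeping control of the minors.

\begin{lemma}\label{lem:smooth}
From an SVL instance with $N=2^m-1$ one can construct in polynomial time an $h$-circuit $F:\R^{md}\to\R^{md}$ with the following properties. At every point, all leading principal minors of $DF$ equal $1$. Moreover, $F$ has a zero $x_*\in\{0,1\}^{md}$ whose first $d$ coordinates are $z_N$.
\end{lemma}

\begin{proof}
An $h$-circuit can multiply $u,v\in[0,1]$, because $uv=h(\frac{u+v}2)-h(\frac{u-v}2)$. It can also compute
\[
\zeta(t)=\tfrac12+\tfrac18\bigl(h(4t-1)-h(4t-3)\bigr),
\]
which is nondecreasing, equals $0$ for $t\le0$, and equals $1$ for $t\ge1$. For $v\in\R^d$ and $j\in[m]$ put
\begin{gather*}
\psi(v)=\prod_{l=1}^d\zeta(1+8v_l)\zeta(1-8v_l),\qquad a(p)=\zeta(3p-2),\\
\omega(p)=a(p)+a(1-p),\qquad \chi_j(Q)=\zeta(mQ-j+1).
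\end{gather*}
These functions take values in $[0,1]$. We have $\psi(0)=1$, and $\psi(v)>0$ only if $\|v\|_\infty<1/8$. The function $\omega$ vanishes on $[\frac13,\frac23]$, and $\omega(0)=\omega(1)=1$. Also $\chi_j(0)=0$, $\chi_j(1)=1$, and
\begin{equation}\label{eq:nested}
\chi_j(Q)>0,\quad Q'\ge Q,\quad i<j\quad\Longrightarrow\quad\chi_i(Q')=1 .
\end{equation}

\emph{Step 1: definition of $F$.} Write $x=(x^1,\ldots,x^m)$ with $x^j\in\R^d$. For $j=m,\ldots,1$ define
\[
k_j=2^{j-1}+\sum_{i>j}\beta_i2^{i-1},\qquad p_j=\psi(x^j-z_{k_j}),\qquad
\beta_j=\begin{cases}1,&p_j>1/2,\\0,&p_j\le1/2.\end{cases}
\]
Then, for $j=1,\ldots,m$, define the blocks of $F$ by
\begin{equation}\label{eq:F}
Q_j=\prod_{i<j}a\bigl(\psi(F^i)\bigr)\prod_{i>j}\omega(p_i),\qquad F^j=x^j-\chi_j(Q_j)\,z_{k_j}.
\end{equation}
At the point with $x_*^j=z_{2^m-2^{j-1}}$, all $p_j$ equal $1$. Induction on $j$ gives $Q_j=1$ and $F^j=0$ there. Its first block is $z_N$.

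\emph{Step 2: the minors.} Regard $\chi_j(Q_j)z_{k_j}$ as a function $g_j$ of the independent variables $F^1,\ldots,F^{j-1},x^{j+1},\ldots,x^m$. We claim that $g_j$ is $C^1$. At a point where $p_i\ne1/2$ for all $i>j$, the indices $k_m,\ldots,k_j$ are locally constant, so the claim is clear. Otherwise take the largest $i>j$ with $p_i=1/2$. Then $k_i$ is locally constant, so $\omega(p_i)$ and $g_j$ vanish nearby.

Consequently, in scalar coordinates, the map $x\mapsto(F_1,\ldots,F_l,x_{l+1},\ldots,x_{md})$ is a composition of $l$ shears. Each shear subtracts from one coordinate a $C^1$ function of the coordinates in the other blocks. The Jacobian determinant of the composition is $1$, and it is the leading minor of order $l$ of $DF$.

\emph{Step 3: the input reveals the strings that are needed.} We prove that
\begin{equation}\label{eq:reveal}
\chi_j(Q_j)>0\ \Longrightarrow\ k_j=1,\ \text{ or }\ \|x^i-z_k\|_\infty<\tfrac18\text{ for some $i$ and some }k\in\{k_j-1,k_j\}.
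\end{equation}
Let $j=1$ and $k_1\ne1$. For the least $i>1$ with $\beta_i=1$ we have $k_i=k_1-1$ and $p_i>0$, as required.

Let $j>1$. If $p_j>0$, take $i=j$. Otherwise $\beta_j=0$ and $\omega(p_j)=1$. We show by downward induction that $p_i=\psi(F^i)>2/3$ for $i=j-1,\ldots,1$. If this holds for all $l$ with $i<l<j$, then $\omega(p_l)=a(\psi(F^l))$ for those $l$. Comparing the products in \eqref{eq:F} gives $Q_i\ge Q_j$. By \eqref{eq:nested}, $F^i=x^i-z_{k_i}$, so $p_i=\psi(F^i)$. This number exceeds $2/3$ because $Q_j>0$. It follows that $\beta_2=\cdots=\beta_{j-1}=1$. Hence $k_1=k_j-1$, and $p_1>0$ proves \eqref{eq:reveal}.

\emph{Step 4: the circuit.} Extend $S$ and $V$ to inputs in $[0,1]$ by replacing AND with the product and NOT with $u\mapsto1-u$. For $v\in\R^d$ put
\[
\hat v_l=\zeta(2v_l-\tfrac12),\qquad \sigma(v)=\prod_{l=1}^d\bigl(\zeta(2-8v_l)+\zeta(8v_l-6)\bigr)\in[0,1].
\]
If $\sigma(v)>0$, then $\hat v$ is Boolean. If $\|v-z\|_\infty\le1/8$ for a Boolean $z$, then $\hat v=z$ and $\sigma(v)=1$. The promise therefore gives
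\begin{equation}\label{eq:p}
\psi(v-z_k)=\sigma(v)\,V(\hat v,k)\,\psi(v-\hat v).
\end{equation}

The circuit computes $p_m,\ldots,p_1$ by \eqref{eq:p}, using $\zeta(3p_i-1)$ for the binary digit $\beta_i$. Fix $j$, and assume inductively that $F^1,\ldots,F^{j-1}$ have been computed correctly. If some true $p_i$ with $i>j$ lies in $(\frac13,\frac23)$, then the one with the largest index is computed correctly. In this case both the computed and the true $Q_j$ vanish. Otherwise $k_j$, the $p_i$ with $i>j$, and $Q_j$ are all computed correctly.

It remains to produce $z_{k_j}$. Consider the following $2m+1$ pairs $(c,w)$ of a candidate and a weight:
\[
(z_1,1),\qquad \bigl(\hat x^i,\sigma(x^i)\bigr),\qquad \bigl(S(\hat x^i,k_j),\sigma(x^i)\bigr)\qquad(i\in[m]).
\]
Compute $\tilde z=\mathbf 1-\prod_{(c,w)}\bigl(\mathbf 1-wV(c,k_j)c\bigr)$ coordinatewise. This vector always lies in $[0,1]^d$. Suppose that $\chi_j(Q_j)>0$. Every pair with $wV(c,k_j)>0$ has $c=z_{k_j}$, and by \eqref{eq:reveal} some pair has $wV(c,k_j)=1$. So $\tilde z=z_{k_j}$. In all cases $F^j=x^j-\chi_j(Q_j)\tilde z$, and the circuit has polynomial size.
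\end{proof}

The next lemma passes from leading minors to all principal minors. One change of variables serves a whole family of matrices.

\begin{lemma}\label{lem:graded}
Let $M\ge1$ and $0<\varepsilon\le(2^{2n+1}n^{2n^2}M^2)^{-1}$, and let $T$ be the nonsingular $n\times n$ matrix with $T_{ij}=\varepsilon^ij^{i-1}$. Suppose that all minors of $J\in\R^{n\times n}$ are at most $M$ in absolute value and that its leading principal minors are at least $1/M$. Then every principal minor of $T^\top JT$ is at least $\varepsilon^{n(n+1)}/(2M)$.
\end{lemma}

\begin{proof}
Let $U=(j^{i-1})_{i,j}$. Its minors are integers of absolute value at most $n^{n^2}$. For $|\cS|=r$, the Cauchy--Binet formula gives
\[
\det(T^\top JT)_{\cS\cS}=\sum_{|\cA|=|\cB|=r}\varepsilon^{\sum_{i\in\cA}i+\sum_{i\in\cB}i}\,\det U_{\cA\cS}\,\det J_{\cA\cB}\,\det U_{\cB\cS}.
\]
The Vandermonde determinant $\det U_{[r]\cS}$ is nonzero, so the term $\cA=\cB=[r]$ is at least $\varepsilon^{r(r+1)}/M$. The other terms have total absolute value at most $4^n\varepsilon^{r(r+1)+1}n^{2n^2}M\le\varepsilon^{r(r+1)}/(2M)$.
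\end{proof}

We now replace $h$ by absolute values. For an abs-circuit with $r$ gates and $e\in\R^r$, let $G_e$ be the map that it computes when the gates are changed to $y_k=|\ell_k|+e_k$.

\begin{lemma}\label{lem:approx}
Given an $h$-circuit $G$ and a rational $\eta>0$, one can construct in polynomial time an abs-circuit and a rational $\theta>0$ such that $\|G_e-G\|_*\le\eta$ whenever $\|e\|_\infty\le\theta$.
\end{lemma}

\begin{proof}
For $0<c\le1$ put $h_c(t)=c^2h(t/c)$. Checking the cases $|t|\le c$ and $|t|\ge c$ gives
\[
h_c(t)=f_c(|t|),\qquad f_c(y):=h_{c/2}(y-c/2)+cy-c^2/4 .
\]
Since $|f_c'|\le2$ and $\Lip(f_c')\le2$, we have $\|f_c(|\cdot|+e)-h_c\|_*\le4|e|$ for every scalar $e$.

For $c=1,\frac12,\ldots,2^{1-p}$ define recursively
\[
\tilde h_c(t)=\tilde h_{c/2}(y-c/2)+cy-c^2/4,\qquad y=|t|+e_c,
\]
and for $c=2^{-p}$ put $\tilde h_c(t)=2c(|t|+e_c)$. In this last case $\|\tilde h_c-h_c\|_*\le3c+4|e_c|$. The map $t\mapsto y-c/2$ is $1$-Lipschitz, so the errors of the levels add. If all $|e_c|\le\theta$, then
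\[
\|\tilde h_1-h\|_*\le\nu:=3\cdot2^{-p}+4(p+1)\theta .
\]

Replace each gate of $G$ by a copy of $\tilde h_1$. Let $\Lambda$ be a moderate Lipschitz bound for the gate inputs of $G$. Suppose that such an input $u$ becomes $\tilde u$, with $\|\tilde u-u\|_*\le1$. Almost everywhere,
\[
\nabla\bigl(h(\tilde u)-h(u)\bigr)=h'(\tilde u)(\nabla\tilde u-\nabla u)+\bigl(h'(\tilde u)-h'(u)\bigr)\nabla u .
\]
Therefore
\[
\|\tilde h_1(\tilde u)-h(u)\|_*\le(\Lambda+2)\nu+2(\Lambda+1)\|\tilde u-u\|_* .
\]
By induction over the gates, there is a moderate $C$, depending only on $G$, such that all errors are at most $C\nu$ provided that $C\nu\le1$. Choose $p$ and then $\theta$ so that $C\nu\le\min\{1,\eta\}$.
\end{proof}

\begin{definition}
A \emph{min-sum map} $\Psi:\R^n\to\R^n$ is given by writing each component as a rational linear form plus a sum of terms $\pm\min\{0,u,v\}$, where $u$ and $v$ are rational linear forms. Its \emph{mean matrix} is obtained by replacing each $\min\{0,u,v\}$ by $(u+v)/4$. The set $\cJ^+(\Psi)$ consists of $\cJ(\Psi)$ and the mean matrix.
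\end{definition}

If $T$ is rational and nonsingular, then $w\mapsto T^\top\Psi(Tw)$ is a min-sum map, and its set $\cJ^+$ is $T^\top\cJ^+(\Psi)T$. We keep track of the mean matrix because it appears in the dynamical model. The following lemma removes the nesting.

\begin{lemma}\label{lem:flat}
Let $G:\R^n\to\R^n$ be an $h$-circuit, and let $\delta,X>0$ and $0<\varepsilon\le1$ be rational. Suppose that all principal minors of $DG$ are at least $\delta$ everywhere, and that $G$ has a zero $\bar x$ with $\|\bar x\|\le X$. Then one can construct in polynomial time a min-sum map $\Psi(t,y,x)$ on $\R\times\R^r\times\R^n$ such that
\begin{enumerate}
\item[(i)] every matrix in $\cJ^+(\Psi)$ has positive leading principal minors;
\item[(ii)] the unique solution of $\Psi(t,y,x)=(1,0,0)$ satisfies $\|x-\bar x\|\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are moderate $C$ and $\eta$, with $C\eta\le\varepsilon$, such that every matrix within distance $\eta$ of some $DG(x)$ is a P-matrix whose inverse has norm at most $C$. Apply Lemma~\ref{lem:approx} with this $\eta$. We may assume that the resulting circuit has $r\ge1$ gates. Multiply the constant terms of its maps $\ell_k$ and $L$ by $t$, so that they become linear in $(t,y,x)$.

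Let $\Lambda$ bound the coefficients of $L$ and the Lipschitz constant of the circuit for arbitrary constant terms. Choose $K>n\Lambda$, and put $\alpha=\theta/(X+1)$. Define
\[
e_k=y_k-|\ell_k|,\qquad \st_c(u)=(u-c)_+-(-u-c)_+ .
\]
Let $\Psi=(t,e_1,\ldots,e_r,H_1,\ldots,H_n)$, where
\begin{equation}\label{eq:H}
H_i=L_i+\frac K\alpha\sum_{k=1}^r\Bigl[\st_{\theta t}(e_k+\alpha x_i)-\st_{\theta t}(e_k-\alpha x_i)\Bigr].
\end{equation}

\emph{Step 1: the form of $\Psi$.} For every linear form $v$ we have the identities
\begin{gather*}
e_k=y_k+\min\{0,\ell_k,-\ell_k\},\qquad \st_c(u)=u-c-\min\{0,u-c\}+\min\{0,u+c\},\\
\min\{0,e_k+v\}=\min\{0,\ y_k+v+\ell_k,\ y_k+v-\ell_k\}.
\end{gather*}
So each bracket in \eqref{eq:H} is $2\alpha x_i$ plus four signed minima, and $\Psi$ is a min-sum map. The mean of $\min\{0,e_k+v\}$ is $(y_k+v)/2$, and the four signed means cancel. The mean matrix therefore represents $(t,y,x)\mapsto(t,y,L+2rKx)$. It is block triangular. Its last diagonal block is strictly diagonally dominant with positive diagonal, hence a P-matrix. This proves (i) for the mean matrix.

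\emph{Step 2: the Jacobians.} Every Jacobian of $\Psi$ occurs at a point where $t\ne0$, every $|\ell_k|$ is locally linear, and no argument of $\st_{\theta t}$ is at a kink, because such points are dense. Fix one. The derivative of $(t,e)$ with respect to $(t,y)$ is unit lower triangular. So the first $r+1$ leading minors equal $1$, and the others are the leading minors of its Schur complement.

This Schur complement is the derivative of $H$ with respect to $x$ when $t$ and $e$ are held fixed. By \eqref{eq:H} it equals $J+\diag(\tau)$, where $J$ is the corresponding derivative of $L$, $\|J\|\le\Lambda$, and
\[
\tau_i=K\sum_{k=1}^r\Bigl[\st_{\theta t}'(e_k+\alpha x_i)+\st_{\theta t}'(e_k-\alpha x_i)\Bigr].
\]
For either sign of $c$, the derivative $\st_c'(u)$ lies in $\{0,1,2\}$ and vanishes only if $|u|\le c$. Thus each $\tau_i$ is zero or at least $K$.

If all $\tau_i\ge K$, then $J+\diag(\tau)$ is strictly diagonally dominant with positive diagonal, hence a P-matrix. If some $\tau_i=0$, then $|e_k\pm\alpha x_i|\le\theta t$ for every $k$. Hence $t>0$ and $\|e/t\|_\infty\le\theta$. With $t$ and $e$ fixed, $L$ equals $t\,G_{e/t}(x/t)$. By Lemma~\ref{lem:approx}, $\|J-DG(x/t)\|\le\eta$. So $J$ is a P-matrix, and by \eqref{eq:expand} so is $J+\diag(\tau)$. This proves (i).

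\emph{Step 3: the solution.} By Lemma~\ref{lem:fk} and \eqref{eq:lip}, the map $G_0$ is a homeomorphism with $\Lip(G_0^{-1})\le C$. Its zero $\tilde x$ satisfies
\[
\|\tilde x-\bar x\|\le C\|G_0(\bar x)\|\le C\eta\le\varepsilon .
\]
Take $t=1$ and $x=\tilde x$, and let $y$ be the gate values for $e=0$. Since $|\alpha\tilde x_i|\le\theta$, all brackets in \eqref{eq:H} vanish, and $\Psi=(1,0,0)$. This solution is unique by (i) and Lemma~\ref{lem:fk}.
\end{proof}

It remains to give each minimum a row of its own without losing the P-property.

\begin{lemma}\label{lem:split}
Let $\Theta(w)$ be a min-sum map such that $\cJ^+(\Theta)$ consists of P-matrices. One can construct in polynomial time square matrices $A_0,A_1,A_2$, acting on $x=(w,\xi)$, with the following properties. All Jacobians of $\Gamma(x)=\min\{A_0x,A_1x,A_2x\}$ are P-matrices, and so is
\begin{equation}\label{eq:mean}
\bar A=\tfrac14(2A_0+A_1+A_2).
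\end{equation}
Moreover, $\Gamma(w,\xi)=(b,0)$ implies $\Theta(w)=b$.
\end{lemma}

\begin{proof}
Write $\Theta_i=c_i+\sum_{a\in I_i}\sigma_af_a$. Here $c_i$ is linear, the sets $I_i$ are disjoint, $\sigma_a=\pm1$, and $f_a=\min\{0,u_a,v_a\}$. Introduce one variable $\xi_a$ for each $a$, and define
\begin{align*}
\Gamma_i&=c_i(w)+K\sum_{a\in I_i}(w_i-\sigma_a\xi_a),\\
\Gamma_a&=K(\xi_a-\sigma_aw_i)+f_a(w)\qquad(a\in I_i).
\end{align*}
The matrices $A_0$, $A_1$ and $A_2$ are obtained by replacing every $f_a$ by $0$, $u_a$ and $v_a$, respectively. Then $\bar A$ is the mean matrix of $\Gamma$. The last assertion follows from $\Gamma_i+\sum_{a\in I_i}\sigma_a\Gamma_a=\Theta_i$.

A matrix in $\cJ^+(\Gamma)$ arises by replacing each $f_a$ by a linear form, and the same replacement in $\Theta$ gives some $J\in\cJ^+(\Theta)$. Consider the principal submatrix on a set $\cS$ of $w$-indices and a set $\cA$ of $\xi$-indices. For $i\in\cS$ and $a\in\cA\cap I_i$, add $\sigma_a$ times row $a$ to row $i$. This clears the columns $\cA$ in the rows $\cS$. The minor therefore equals
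\[
K^{|\cA|}\det\bigl(B+K\diag(n_i)\bigr)_{\cS\cS},\qquad n_i=|I_i\setminus\cA| .
\]
Here $B$ is independent of $K$, its entries have a moderate bound, and its $i$-th row equals that of $J$ when $n_i=0$.

Let $\cS_0=\{i\in\cS:n_i=0\}$. By \eqref{eq:expand}, the determinant is a polynomial in $K$ with leading coefficient $\det J_{\cS_0\cS_0}\prod_{i\in\cS\setminus\cS_0}n_i$. This coefficient is positive and moderate, and the other coefficients have a moderate bound. Hence one moderate $K$ makes all these minors positive.
\end{proof}

The reduction in the opposite direction is a path-following argument.

\begin{lemma}\label{lem:member}
Finding the zero of an abs-circuit $\varphi:\R^n\to\R^n$ that is promised to be bijective reduces to SVL.
\end{lemma}

\begin{proof}
Each choice $\sigma$ of signs for the gates turns $\varphi$ into an affine map $\varphi_\sigma$ and the gate inputs into affine forms, all of polynomial size. Let $\mathcal H$ be the set of hyperplanes defined by the nonconstant forms, over all $\sigma$. On each full-dimensional cell of $\mathcal H$, the map $\varphi$ equals a nonsingular $\varphi_\sigma$.

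For distinct $H,H'\in\mathcal H$, the set $\varphi_\sigma(H\cap H')$ lies in a hyperplane through the origin with an equation of polynomial size. The preimages of these hyperplanes under the nonsingular maps $\varphi_{\sigma'}$ also have equations of polynomial size. For a small moderate $\varepsilon$, the point $x_0=(\varepsilon,\varepsilon^2,\ldots,\varepsilon^n)$ lies on none of these preimages. Put
\[
x(t)=\varphi^{-1}\bigl((1-t)\varphi(x_0)\bigr),\qquad 0\le t\le1 .
\]
For $t<1$, the point $x(t)$ then lies on at most one member of $\mathcal H$. Let $z_k$ be a canonical fixed-length encoding of $x(k/N)$, where the moderate integer $N$ is chosen below. These points have polynomial size. By injectivity, one evaluation of $\varphi$ verifies $z_k$.

A \emph{Newton step} from $x$ towards $b$ returns $\varphi_\sigma^{-1}(b)$, where $\sigma$ belongs to a closed full-dimensional cell containing $x$. Such a $\sigma$ is found by a symbolic lexicographic perturbation of $x$. We claim that two Newton steps from $x((k-1)/N)$ towards $b=(1-k/N)\varphi(x_0)$ give $x(k/N)$. This provides the successor circuit.

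Call $t_*$ \emph{critical} if, for some nonsingular $\varphi_\sigma$ and some $H\in\mathcal H$, it is the only solution of $\varphi_\sigma^{-1}((1-t)\varphi(x_0))\in H$. If $[(k-1)/N,k/N)$ contains no critical value, then on this interval $x(t)$ stays in one relatively open face of $\mathcal H$. So the first step is exact, and the second does not move.

Otherwise let $t_*<1$ be a critical value in the interval. The size of $x(t_*)$ is polynomial and bounded independently of $N$. Hence a ball about $x(t_*)$, of moderate radius independent of $N$, meets at most one member of $\mathcal H$. By \eqref{eq:lip}, for a large moderate $N$ this ball contains the two points of the path and both Newton iterates. On the ball, $\varphi$ has at most two pieces, and the solution is the preimage of $b$ under one of them. If the first step is not exact, then it lands in the interior of the other piece, and the second step is exact.
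\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Each of the following promise problems, with rational data, is complete for \PU.
\begin{enumerate}
\item[(a)] Solve $\min\{A_0x,A_1x,A_2x\}=b$, given that this EVLCP has P-matrix pieces and that the matrix $\bar A$ in \eqref{eq:mean} is a P-matrix.
\item[(b)] Solve EVLCP~\eqref{eq:evlcp}, with $s$ part of the input, given that it has P-matrix pieces.
\item[(c)] Solve $\varphi(x)=0$, given that the abs-circuit $\varphi:\R^n\to\R^n$ is bijective.
\end{enumerate}
\end{theorem}

\begin{proof}
Problem (a) is a special case of (b), and by Lemma~\ref{lem:fk} problem (b) is a special case of (c). By Lemmas~\ref{lem:svl} and~\ref{lem:member}, it suffices to reduce SVL to (a).

Take $F$ and $x_*$ from Lemma~\ref{lem:smooth}. Lemma~\ref{lem:graded} gives a matrix $T_1$ of polynomial size such that all principal minors of the derivative of $G(x)=T_1^\top F(T_1x)$ are at least a moderate $\delta$. The zero $\bar x=T_1^{-1}x_*$ of $G$ has a moderate bound $X$, since $x_*$ is Boolean. Apply Lemma~\ref{lem:flat} with a moderate $\varepsilon\le1/(4\|T_1\|)$ to obtain $\Psi$.

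The leading minors of the matrices in $\cJ^+(\Psi)$ are positive, and hence moderate. A second application of Lemma~\ref{lem:graded} gives $T_2$ such that, for $\Theta(w)=T_2^\top\Psi(T_2w)$, the set $\cJ^+(\Theta)$ consists of P-matrices. Lemma~\ref{lem:split} turns the equation $\Theta(w)=T_2^\top(1,0,0)$ into an instance of (a). There are five stages, and each takes polynomial time.

If $(w,\xi)$ solves this instance, then $T_2w=(1,y,\tilde x)$ with $\|T_1\tilde x-x_*\|\le1/4$. Rounding $T_1\tilde x$ gives $x_*$, and hence $z_N$.
\end{proof}

The theorem also applies to complementarity problems in the form of Cottle and Dantzig.

\begin{corollary}
Let $R(z)=\min_{0\le j\le2}(A_jz+q_j)$ have rational data, and suppose that all its Jacobians are P-matrices. Under this promise, finding $z$ with
\[
z\ge0,\qquad R(z)\ge0,\qquad z^\top R(z)=0
\]
is complete for \PU.
\end{corollary}

\begin{proof}
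A Jacobian of $\min\{z,R(z)\}$ arises from a Jacobian of $R$ by replacing some rows with the corresponding rows of $I$, so it is a P-matrix. Thus the problem is a special case of (b), and its solution is unique. Conversely, given an instance of (a) with solution $x_*$, choose a moderate $X>\|x_*\|_\infty$ and put $q_j=-b-XA_j\mathbf 1$. The solution is then $z=x_*+X\mathbf 1$.
\end{proof}

\section{The fixed-time stable dynamical model}\label{sec:dyn}

In this section we show that the hard instances can be scaled so that the model of \cite{wlcyh} solves them. For $s=2$, with the scaling parameter $\Omega$ of that paper equal to $I$, its NGAVE residual is $-4R(x)$ and its matrix $B_0$ is $-4\bar A$. The model therefore reads
\begin{equation}\label{eq:model}
\frac{{\rm d}x}{{\rm d}t}=-\rho(x)g(x),\qquad g(x)=16\gamma\bar A^\top R(x),\qquad
\rho=\rho_1\|g\|^{\lambda_1-1}+\rho_2\|g\|^{\lambda_2-1},
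\end{equation}
with $\rho=0$ where $g=0$. We fix arbitrary constants $\gamma,\rho_1,\rho_2>0$ and $0<\lambda_1<1<\lambda_2$. The model is \emph{globally fixed-time stable with settling time at most one} if the solution of the EVLCP is a Lyapunov stable equilibrium and every trajectory equals it for all $t\ge1$.

We first construct a Lyapunov function by separating the time scales of the coordinates.

\begin{lemma}\label{lem:lyap}
Let $\Phi:\R^n\to\R^n$ be an abs-circuit whose Jacobians have positive leading principal minors, and let $x_*$ be its zero. Then there are moderate $\varepsilon,c\le1$, computable in polynomial time, and a Lipschitz function $W$ with the following properties. For $Z=\diag(\varepsilon,\varepsilon^2,\ldots,\varepsilon^n)$, both $\|x-x_*\|$ and $\|Z\Phi(x)\|$ lie between $cW(x)$ and $W(x)/c$. Along every solution of $\dot x=-Z^2\Phi(x)$ we have $\dot W\le-cW$ almost everywhere.
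\end{lemma}

\begin{proof}
For $0\le l\le n$ let $\Phi^{[l]}(x)=(\Phi_1(x),\ldots,\Phi_l(x),x_{l+1},\ldots,x_n)$. By Lemma~\ref{lem:fk}, these maps are homeomorphisms. Choose a moderate $M\ge1$ that bounds their Lipschitz constants and those of their inverses. We also require that, for every Jacobian of $\Phi$ and every $l$, the leading minor of order $l$ is at least $1/M$ times that of order $l-1$. Put
\[
\pi^l(x)=(\Phi^{[l]})^{-1}(0,\ldots,0,x_{l+1},\ldots,x_n),\qquad d_l(x)=x_l-\pi^l_l(x).
\]
Then $\pi^0=x$ and $\pi^n=x_*$. The images of $\pi^{l-1}$ and $\pi^l$ under $\Phi^{[l-1]}$ differ only in coordinate $l$, and there by $d_l$. Hence
\[
\|x-\pi^l\|\le M\sum_{i\le l}|d_i| .
\]
On each piece, the $l$-th partial derivative of $\Phi_l\circ(\Phi^{[l-1]})^{-1}$ is the ratio of the leading minors of orders $l$ and $l-1$. So this function increases at rate at least $1/M$ on generic lines in the $l$-th direction, and by continuity on all of them. Since $\Phi_l(\pi^l)=0$, we get $\sgn(d_l)\Phi_l(\pi^{l-1})\ge|d_l|/M$. Consequently,
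\begin{equation}\label{eq:tri}
\sgn(d_l)\Phi_l(x)\ge\frac{|d_l|}M-M^2\sum_{i<l}|d_i|,\qquad |\Phi_l(x)|\le M^2\sum_{i\le l}|d_i| .
\end{equation}

The map $\pi^l$ is $M$-Lipschitz and depends only on $x_{l+1},\ldots,x_n$. By \eqref{eq:tri}, almost everywhere along a solution,
\[
\frac{{\rm d}|d_l|}{{\rm d}t}\le-\frac{\varepsilon^{2l}}M|d_l|+\varepsilon^{2l}M^2\sum_{i<l}|d_i|+M^3\sum_{j>l}\varepsilon^{2j}\sum_{i\le j}|d_i| .
\]
Let $W=\sum_l\varepsilon^{-l}|d_l|$. We have $\varepsilon^l\le\varepsilon^{i+1}$ for $i<l$, and $\varepsilon^{2j-l}\le\varepsilon^{i+1}$ for $l<j$ and $i\le j$. For $\varepsilon\le1/(4n^2M^4)$ it follows that
\[
\dot W\le-\Bigl(\frac1M-2n^2M^3\varepsilon\Bigr)\sum_i\varepsilon^i|d_i|\le-\frac{\varepsilon^{2n}}{2M}\,W .
\]
Finally, $\|x-x_*\|\le MW$ and $|d_l|\le(1+M)\|x-x_*\|$. Together with the Lipschitz bounds for $\Phi$ and $\Phi^{-1}$, these inequalities give the remaining assertions for a small moderate $c$.
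\end{proof}

\begin{theorem}\label{thm:dyn}
Consider EVLCP~\eqref{eq:evlcp} with $s=2$ and rational data. Suppose that $\bar A$ and all active representatives have positive leading principal minors. Then one can compute in polynomial time positive diagonal matrices $E$ and $Z$ such that, for the EVLCP with data $EA_jZ$ and $Eq_j$, the model \eqref{eq:model} is globally fixed-time stable with settling time at most one.
\end{theorem}

\begin{proof}
Let $E_0=\diag(\eta,\eta^2,\ldots,\eta^n)$ and $\Phi=\bar A^\top E_0^2R$. For an active representative $J$,
\[
\det(\bar A^\top E_0^2J)_{[r][r]}=\sum_{|\cA|=r}\eta^{2\sum_{i\in\cA}i}\,\det\bar A_{\cA[r]}\,\det J_{\cA[r]} .
\]
As in Lemma~\ref{lem:graded}, a small moderate $\eta$ makes the positive term $\cA=[r]$ dominate for all $J$ and $r$. So Lemma~\ref{lem:lyap} applies to $\Phi$ and gives $Z$, $c$ and $W$.

Put $E=\mu E_0$ and $\kappa=16\gamma\mu^2$, with $\mu>0$ to be chosen. Let $u$ be the variable of the scaled EVLCP, and let $x=Zu$. For the scaled problem, $g=\kappa Z\Phi(x)$, and the model becomes $\dot x=-\kappa\rho Z^2\Phi(x)$. This field is continuous, and it is locally Lipschitz away from $x_*$. Since $\kappa cW\le\|g\|\le\kappa W/c$, we have, away from $x_*$,
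\[
\dot W\le-c\kappa\rho W\le-\rho_1c^{2-\lambda_1}(\kappa W)^{\lambda_1}-\rho_2c^{\lambda_2}(\kappa W)^{\lambda_2}.
\]
In particular, $W$ is nonincreasing. So trajectories exist and are unique for all $t\ge0$, and $x_*$ is Lyapunov stable. We integrate the second term while $W\ge1$ and the first while $W\le1$, as in \cite{poly}. This bounds the settling time by
\[
\frac1{\rho_1c^{2-\lambda_1}\kappa^{\lambda_1}(1-\lambda_1)}+\frac1{\rho_2c^{\lambda_2}\kappa^{\lambda_2}(\lambda_2-1)},
\]
which is at most one for a large moderate $\mu$.
\end{proof}

\begin{theorem}\label{thm:both}
Problem (a) of Theorem~\ref{thm:main} remains complete for \PU{} under the additional promise that the model \eqref{eq:model} is globally fixed-time stable with settling time at most one. Suppose that an algorithm approximates, on all such instances, the state of the model at time one to within $2^{-p}$ in time polynomial in $p$ and the size of the data. Then every problem in \PU{} can be solved in polynomial time.
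\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:dyn} to an instance of (a). Positive diagonal scalings preserve P-matrices and the form of (a). The solution of the original instance is $Z$ times that of the scaled one. This proves the first assertion. The state at time one is the solution, which is a rational vector of polynomial size. Continued fractions recover it from an approximation with polynomially large $p$.
\end{proof}

\section{Conclusions}\label{sec:con}

EVLCP with three matrices and P-matrix pieces is complete for \PU. Hence every uniquely solvable equation covered by Theorem~\ref{thm:main}(c), with any depth of nesting, reduces to a single row-wise minimum of three linear maps. Unless \PU{} is solvable in polynomial time, unique solvability, a global error bound and a fixed-time stable inverse-free model together do not yield a polynomial-time algorithm.

The results have three limits. First, the constructions use exponentially graded coefficients, so they do not exclude methods whose cost is polynomial in a condition number. Nor do we claim hardness under the singular value condition of \cite{wlcyh}. Second, the terms in \eqref{eq:H} need minima of three linear forms, and the case of two matrices is left open. Third, these terms work by making unwanted representatives inactive. The proof therefore does not give the row $\mathcal W$-property, and it does not decide the complexity of the P-matrix LCP.

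\end{document}
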